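# Minimax MSE Estimation Beyond the Block Circulant Model: A Large-Image Formula and Limits to Computability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear estimator with the smallest worst-case mean-squared error (MSE) solves a semidefinite program when the model and its uncertainty are block circulant (BC). An image departs from this model in two ways: it has borders, and it has two directions. We study the linear minimax MSE per pixel as the side length $N$ grows, for white noise and a Euclidean norm bound.

For a finite point spread function, space-invariant uncertainty that includes the central coefficient, and zero or reflexive boundary conditions, we obtain the limit from the circulant problem by adding one scalar constraint, determined by the corners. The limit is computable and is approached with relative error $O(N^{-1/2})$.

In contrast, for complex multichannel images whose structured BC perturbations are bounded in spectral norm and act on both columns and rows, no algorithm approximates the limit within a factor $1+10^{-12}$. The proof uses $\mathrm{MIP}^*=\mathrm{RE}$. Finally, we show that without uncertainty the limit is uncomputable already for finite, nonnegative, single-channel blurs with reflexive boundary conditions.

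**Key words.** minimax estimation, block circulant structure, boundary conditions, robust optimization, undecidability

**AMS subject classifications.** 62C20, 15B05, 90C47, 03D35

## 1. Introduction

Consider the recovery of $x$ from $y=(A+\Delta)x+w$, where $w$ has mean zero and covariance $\sigma^2I$, $\sigma>0$, and $\Delta$ is an unknown member of a set $\mathcal U$. Let $x$ be an image with $N^d$ pixels and $\|x\|^2\le N^d$. The smallest worst-case MSE per pixel of a linear estimator $\hat x=Gy$ is

$$M_N=\min_G\Big\{\max_{\Delta\in\mathcal U}\|I-G(A+\Delta)\|^2+\sigma^2N^{-d}\|G\|_F^2\Big\}.\tag{1.1}$$

Eldar, Ben-Tal, and Nemirovski [10] expressed this problem as a semidefinite program (SDP) when $\mathcal U$ is a norm ball. The result was extended to repeated diagonal blocks in [2], and by Beck, Eldar, and Ben-Tal [3] to BC matrices with a separate bound on each block. Computable upper bounds for other structures, at a fixed size, are given in [4, 16].

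The application in [3] is deblurring. There a block Toeplitz matrix is replaced by a BC one, and the perturbation is allowed to be arbitrary along one direction of the image but must be circulant along the other. In this paper we ask what remains of the solution, for large images, when these simplifications are removed. Write $M_\infty=\lim_N M_N$.

* *Borders.* Suppose that a finite point spread function (PSF) is uncertain, including its central coefficient. Under zero or reflexive boundary conditions, $M_\infty$ is the value of the circulant problem with one additional lower bound on the bias (Theorem 3.1). One problem of fixed size yields nearly optimal banded estimators for all larger images. We do not claim that this fixed problem is solvable in time polynomial in the size of the PSF.
* *Two directions.* Suppose that BC perturbations, bounded in spectral norm, act on the columns and on the rows of given complex combinations of the channels. With the number of channels part of the input, approximating $M_\infty$ within an absolute constant factor $1+10^{-12}$ is undecidable, even for $A=I$ (Theorem 4.2). Hence no effective hierarchy of relaxations valid for all image sizes is asymptotically exact on this class. With one direction the limit is computable.
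* *No uncertainty.* For finite nonnegative scalar PSFs in two dimensions with reflexive boundary conditions, it is undecidable whether $M_\infty$ equals the circulant prediction or the trivial value $1$. It is also undecidable whether the condition numbers stay bounded as $N\to\infty$ (Theorem 5.1).

Boundary conditions do not affect the limiting singular value distribution of blurring matrices [11], but (1.1) contains an operator norm and is sensitive to a single localized vector. The role of corners in the stability of Toeplitz sections is classical, through Kozak's local principle [5]. Quarter-plane inversion was studied in [9, 19], and Douglas and Howe [9] showed that it can fail even for a Fredholm operator. Our windows are a standard localization device; see, e.g., [7]. We apply them to the estimator itself, controlling bias and variance together.

Theorem 4.2 rests on the theorem of Ji, Natarajan, Vidick, Wright, and Yuen [15]. The connection between such questions and the computability of operator norms appears in [12]. Our reduction borrows the use of a subspace and random phases from [6], and Fourier decoding from quantum linearity testing [14]. Section 5 uses the arithmetic coding of counter machines [8, 17] and the multiplicativity of even symbols under reflection [1, 18]. Counter machines were embedded in walks on an orthant by Gamarnik [13].

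The paper is organized as follows. Section 2 collects facts on convolution matrices. Section 3 derives the limit formula, section 4 treats uncertainty in two directions, and section 5 gives the deblurring example.

**Notation.** Spaces are complex. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. Coordinate vectors are denoted by $e_i$. Integrals over the torus $\mathbb T^d$ use normalized measure. Complex data are called rational if their real and imaginary parts are.

## 2. Convolution matrices and localization

Let $\Omega$ be the cube $\Omega_N=\{0,\dots,N-1\}^d$, the lattice $\mathbb Z^d$, or one of the $2^d$ orthants formed from $H_+=\{0,1,\dots\}$ and $H_-=\{-1,-2,\dots\}$. A boundary condition extends $x\in\ell^2(\Omega)$ to a function $\tilde x$ on $\mathbb Z^d$. The *zero* condition pads with zeros. The *reflexive* condition mirrors in each face, so that on $H_+$ we have $\tilde x(-1-p)=x(p)$.

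For a PSF $a(z)=\sum_kA_kz^k$ with absolutely summable $A_k\in\mathbb C^{n\times m}$, put

$$(S_kx)(p)=\tilde x(p-k),\qquad B_\Omega(a)=\sum_kS_k\otimes A_k .$$

The entry $(S_kx)(p)$ is either $0$ or $x(p')$ with $|p_i'-p_i|\le|k_i|$ for all $i$. Each $p'$ occurs at most $2^d$ times, so $\|S_k\|\le2^{d/2}$.

For an integer $R\ge1$, define

$$\varphi(p)=\prod_{i=1}^d\sqrt{\tfrac2{R+1}}\,\sin\tfrac{\pi(p_i+1)}{R+1}\quad\text{on }\Omega_R,$$

and $\varphi=0$ elsewhere. The *windows* $\varphi_j=\varphi(\cdot-j)$, $j\in\mathbb Z^d$, act by multiplication. They satisfy $\sum_j\varphi_j^2=1$, and therefore

$$\sum_j\|\varphi_jx\|^2=\|x\|^2,\qquad \Big\|\sum_j\varphi_jx_j\Big\|^2\le\sum_j\|x_j\|^2.\tag{2.1}$$

**Lemma 2.1.** *If $a$ is finite and $B=B_\Omega(a)$, then*

$$\Big(\sum_j\|(\varphi_jB-B\varphi_j)x\|^2\Big)^{1/2}\le\frac{2^{d/2}\pi}{R}\sum_k|k|_1\|A_k\|\,\|x\|.$$

*Proof.* A unit translation changes $\varphi$ by $2\sin\frac{\pi}{2(R+1)}\le\pi/R$ in $\ell^2$ norm. Hence $\sum_j|\varphi_j(p)-\varphi_j(p')|^2\le(\pi|p-p'|_1/R)^2$. This proves the bound for each $S_k\otimes A_k$, and the triangle inequality gives the rest. □

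Suppose that $A_k=0$ for $|k|_\infty>b$. Let $Q_j$ be the support of $\varphi_j$, enlarged by $b$ on every side. Window $j$ of $\Omega$ is *interior* if $Q_j\subset\Omega$. It *matches* a domain $\Omega'$ at offset $t$ if

$$(Q_j\cap\Omega)+t=(Q_j+t)\cap\Omega'.$$

In that case, let $U_j$ restrict to $Q_j\cap\Omega$ and translate by $t$. Since the boundary conditions are local,

$$U_jB_\Omega(a)\varphi_j=B_{\Omega'}(a)U_j\varphi_j.\tag{2.2}$$

Windows that miss $\Omega$ are ignored. If $N\ge R+2b$, every window of $\Omega_N$ matches an orthant. Conversely, every window of an orthant, of $\mathbb Z^d$, or of a larger cube matches $\Omega_N$.

## 3. Minimax MSE estimator for space-invariant uncertainty

Fix a PSF $a$ supported in $|k|_\infty\le b$. Take $A=B_{\Omega_N}(a)$ and $\Delta=B_{\Omega_N}(\delta)$, where

$$\delta=\sum_{|k|_\infty\le b}\Delta_kz^k,\qquad\|\Delta_k\|_F\le\rho_k,\qquad\rho_0>0.\tag{3.1}$$

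These are the bounds used in [3]. Define

$$\rho=\sum_k\rho_k,\qquad\gamma=\frac{\sqrt n}{\rho_0},\qquad\eta=\frac{2^{d/2}\pi\gamma}{R}\sum_k|k|_1(\|A_k\|+\rho_k).$$

### 3.1. The structure of G

For a bounded operator $G$ on a domain $\Omega$, let

$$\beta_\Omega(G)=\max_\delta\|I-GB_\Omega(a+\delta)\|,$$

and let $r_p(G)$ be the squared Frobenius norm of its block row at pixel $p$.

Comparing the two constant perturbations $\delta=\pm\rho_0e_ie_1^T$ shows that the restriction of $G$ to observation channel $i$ has norm at most $\beta_\Omega(G)/\rho_0$. Thus

$$\|G\|\le\gamma\beta_\Omega(G),\qquad r_p(G)\le m\gamma^2\beta_\Omega(G)^2.\tag{3.2}$$

This bound allows estimators to be cut and reassembled.

**Lemma 3.1.** *Suppose that each window $j$ of $\Omega$ matches a domain $\Omega^j$ at offset $t_j$, and that $\beta_{\Omega^j}(G_j)\le s$. Then $G=\sum_j\varphi_jU_j^*G_jU_j\varphi_j$ satisfies*

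$$\beta_\Omega(G)\le(1+\eta)s,\qquad r_p(G)\le\sum_j\varphi_j(p)^2\,r_{p+t_j}(G_j).$$

*Proof.* Put $B=B_\Omega(a+\delta)$ and $B_j=B_{\Omega^j}(a+\delta)$. By (2.2),

$$I-GB=\sum_j\varphi_jU_j^*(I-G_jB_j)U_j\varphi_j-\sum_j\varphi_jU_j^*G_jU_j(\varphi_jB-B\varphi_j).$$

By (2.1), the first sum has norm at most $s$. By (2.1), (3.2), and Lemma 2.1, the second has norm at most $\eta s$.

Row $p$ of $G$ is a sum over $j$ of translated rows of $G_j$, each scaled by $\varphi_j(p)$ and multiplied by $\varphi_j$. The second inequality in (2.1) gives the row bound. □

### 3.2. Formulation of the limiting problem

At each $z\in\mathbb T^d$, the value $\delta(z)$ ranges over the Frobenius ball of radius $\rho$. Define

$$v(s,z)=\min\{\|E\|_F^2:\ \|I-E(a(z)+D)\|\le s\ \text{ whenever }\|D\|_F\le\rho\},$$

with value $+\infty$ if the constraint is infeasible. This is the single-frequency SDP of [3]. Put $\bar v(s)=\int v(s,z)\,dz$.

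The minimizer $E$ is unique and semialgebraic in $z$. It is also uniformly bounded, by the argument for (3.2). Parseval's identity therefore shows that $\bar v(s)$ is the least value of $r_0(G)$ over translation-invariant $G$ with $\beta_{\mathbb Z^d}(G)\le s$.

The boundary enters through the *corner constant*

$$\beta=\max_{Q\text{ an orthant}}\ \inf_G\beta_Q(G)\in[0,1].$$

**Theorem 3.1.** *Consider (1.1) for a finite PSF, the uncertainty (3.1), and zero or reflexive boundary conditions. Then $M_N$ converges to*

$$M_\infty=\inf_{s\ge\beta}\{s^2+\sigma^2\bar v(s)\}.\tag{3.3}$$

*Under periodic boundary conditions the same formula holds with $\beta=0$. Moreover:*

1. *If $\nu=2d(R+b)/N<1$, then*
$$\frac{1-\nu}{(1+\eta)^2}\,M_\infty\le M_N\le\big[(1+\eta)^2+m\sigma^2\gamma^2\nu\big]M_\infty.\tag{3.4}$$
*In particular $M_N=(1+O(N^{-1/2}))M_\infty$, and $M_\infty$ is computable to any accuracy from rational data.*
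2. *For every $\epsilon>0$ there is an $N_0$ such that the optimal estimator of size $N_0$ yields, for all $N\ge N_0$, an estimator with worst-case MSE per pixel at most $(1+\epsilon)M_N$ and with a number of nonzero entries per row bounded independently of $N$.*

*Proof.* Let $M_\infty$ denote the right-hand side of (3.3). At most $\nu N^d$ pixels of $\Omega_N$ lie in the support of a noninterior window, and there are at least $(1-\nu)N^d$ interior windows.

We begin with the upper bound. Take $s>\beta$ with $\bar v(s)<\infty$. On interior windows use the optimal translation-invariant operator. On the others use orthant operators of bias at most $s$. Lemma 3.1 and (3.2) give

$$M_N\le(1+\eta)^2s^2+\sigma^2\bar v(s)+m\sigma^2\gamma^2s^2\nu .$$

Since $\bar v$ is nonincreasing, the infimum in (3.3) may be taken over $s>\beta$. The upper bound follows.

For the lower bound, let $G_N$ be optimal and put $s=\beta_{\Omega_N}(G_N)$. Applying Lemma 3.1 on each orthant, with every $G_j=G_N$, gives $\beta\le(1+\eta)s$. By averaging, some interior window $t$ satisfies

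$$\sum_p\varphi_t(p)^2r_p(G_N)\le\frac{\|G_N\|_F^2}{(1-\nu)N^d}.\tag{3.5}$$

Apply Lemma 3.1 on $\mathbb Z^d$ with $G_j=G_N$ and $t_j=t-j$. The resulting operator is translation invariant, so $\bar v((1+\eta)s)$ is at most the right-hand side of (3.5). Substituting $(1+\eta)s$ in (3.3) proves the lower bound.

In the periodic case the same argument applies with windows taken modulo $N$, and no orthants are needed. The rate follows by taking $R=\lceil\sqrt N\rceil$. Each $M_N$ is defined by polynomial inequalities with quantifiers, so it is computable by real quantifier elimination. The explicit bounds (3.4) then make $M_\infty$ computable.

For part 2, assemble an estimator on $\Omega_N$ from $G_{N_0}$, using the position supplied by (3.5) for every interior window. It has at most $n(2R)^d$ nonzero entries per row. With $\nu_0=2d(R+b)/N_0$, its MSE is at most

$$\big[(1+\eta)^2/(1-\nu_0)+m\sigma^2\gamma^2\nu_0\big]M_{N_0}.$$

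Choose $R$ large, then $N_0$ large, and use (3.4) at both sizes. □

For one channel the formula is explicit.

**Corollary 3.1.** *In Theorem 3.1, let $m=n=1$ and $\min_{\mathbb T^d}|a|>\rho$. Put $J=\int(|a|-\rho)^{-2}$. Then*

$$M_\infty=s^2+\sigma^2J(1-s)^2,\qquad s=\max\Big\{\beta,\ \frac{\rho}{\min|a|},\ \frac{\sigma^2J}{1+\sigma^2J}\Big\}.$$

*Proof.* The constraint defining $v$ is $|1-Ea|+\rho|E|\le s$. It is feasible exactly when $s\ge\rho/|a|$. For feasible $s\le1$, the least $|E|$ is $(1-s)/(|a|-\rho)$. It remains to minimize a quadratic in $s$ over an interval. □

*Remark 3.1.* With zero boundary conditions and a real symbol $a>\rho$, taking $G=B_Q(a)^{-1}$ gives $\beta\le\rho/\min a$. The circulant value is then asymptotically correct. For the shift $a=z_1$, some $B_Q(a)$ has a kernel, so $M_\infty=1$ however small $\rho$ and $\sigma$ are.

## 4. Minimax MSE estimator for BC uncertainty in two directions

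Let $X=(X_1,\dots,X_m)$ be an image with channels $X_i\in\mathbb C^{N\times N}$. When columns are stacked, the map $X_i\mapsto HX_i$ is the BC matrix $I\otimes H$. When rows are stacked, the map $X_i\mapsto X_iK$ has the same form.

Given finitely many linear forms $q_r$ on $\mathbb C^m$, applied entrywise to $X$, take $A=I$ and

$$\Delta X=\Big(\sum_r\big[H_r\,q_r(X)+q_r(X)\,K_r\big],\,0,\dots,0\Big),\qquad\|H_r\|,\|K_r\|\le1.\tag{4.1}$$

The data $m$, $q_r$, and $\sigma$ do not depend on $N$.

The objective in (1.1) is convex and invariant under the changes of variable $X_i\mapsto UX_iU'$, with $U,U'$ unitary. Averaging, as in [3, Theorem 3.1], shows that an optimal estimator has the form $G=I\otimes G_0$, where $G_0$ is $m\times m$. Its variance term is $\sigma^2\|G_0\|_F^2$. Padding with zeros shows that its bias is nondecreasing in $N$. Hence $M_N$ increases to a limit $M_\infty\le1$.

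### 4.1. Nonlocal games

A game consists of a rational distribution on finitely many question pairs $(u,v)$ and, for each pair, a set of accepted answers $(i,j)$ from finite alphabets.

A strategy consists of a nonzero matrix $\Xi$ and positive semidefinite matrices $P_i^u,Q_j^v$ with $\sum_iP_i^u=I$ and $\sum_jQ_j^v=I$. On questions $(u,v)$ it answers $(i,j)$ with probability $\operatorname{Tr}(\Xi^*P_i^u\Xi Q_j^v)/\|\Xi\|_F^2$.

**Theorem 4.1** (see [15]). *There is an algorithm that maps a Turing machine to a game with the following properties.*

1. *If the machine halts, there are orthogonal projections $P_i^u,Q_j^v$ on some $\mathbb C^N$, with $\sum_iP_i^u=\sum_jQ_j^v=I$, such that for every pair $(u,v)$ of positive probability, $P_i^u$ commutes with $Q_j^v$ and $P_i^uQ_j^v=0$ for rejected $(i,j)$.*
2. *Otherwise, every strategy is accepted with probability at most $1/2$.*

Part 1 is the value-one projective, consistent, commuting strategy of [15], restricted to the support of its reduced state.

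We also need a standard fact about distinguishing two quantum states.

**Lemma 4.1.** *For square matrices $F_+,F_-$ of equal size there is a Hermitian unitary $C$ with*

$$\sum_{s=\pm1}\|(C-sI)F_s\|_F^2\le4\|F_+^*F_-\|_*.$$

*Proof.* Let $T_s=F_sF_s^*$, and let $C$ be the sign of $T_+-T_-$, taken to be $1$ on the kernel. The sum equals $2(\operatorname{Tr}T_++\operatorname{Tr}T_--\|T_+-T_-\|_*)$. The Powers–Størmer inequality [20] states that $\|T_+-T_-\|_*\ge\|T_+^{1/2}-T_-^{1/2}\|_F^2$. The sum is therefore at most

$$4\operatorname{Tr}(T_+^{1/2}T_-^{1/2})\le4\|T_+^{1/2}T_-^{1/2}\|_*=4\|F_+^*F_-\|_*.\qquad\square$$

### 4.2. Uncomputability of the limit

**Theorem 4.2.** *Consider (1.1) with $d=2$, $A=I$, and the uncertainty (4.1). The input consists of $m$, rational forms $q_r$, and a rational $\sigma>0$.*

1. *If all the $K_r$ are required to vanish, then $M_\infty=M_{2m}$, which is computable.*
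2. *With both $H_r$ and $K_r$ present, no algorithm returns, for every input, a rational number in $[M_\infty,(1+10^{-12})M_\infty]$.*

*Proof.* For part 1, the bias of $I\otimes G_0$ is at most the maximum, over unit $m$-tuples $X$ and $Y$, of

$$\operatorname{Re}\langle(I-G_0)X,Y\rangle+\sum_r\|q_r(X)\|_F\,\|(G_0^*Y)_1\|_F.$$

This expression depends only on the Gram matrix of the $2m$ matrices $X_i,Y_i$. Every such Gram matrix is realized at $N=2m$ by matrices supported in the first column. For these, suitable $H_r$ attain the bound. Hence the bias is constant for $N\ge2m$.

The proof of part 2 has three steps. We construct the forms from a game, show that the worst-case norm of $\Delta$ has a gap, and transfer the gap to the MSE. Put $\epsilon=10^{-12}$ and $\mu_N=\max_\Delta\|\Delta\|$.

*Construction.* Take the game of Theorem 4.1. Let $\mathcal L$ be the space of scalar families $(X_{ij}^{uv})$, indexed by pairs $(u,v)$ of positive probability, such that

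* $X_{ij}^{uv}=0$ for rejected $(i,j)$;
* $\sum_jX_{ij}^{uv}$ does not depend on $v$, and $\sum_iX_{ij}^{uv}$ does not depend on $u$;
* $\Xi=\sum_{i,j}X_{ij}^{uv}$ does not depend on $(u,v)$.

We use the same notation for matrix families whose entries lie in $\mathcal L$. If the machine halts, $P_i^uQ_j^v$ is a nonzero such family. Thus $\mathcal L=0$ certifies nonhalting, and we may assume $m=\dim\mathcal L\ge1$.

Draw $(u,v)$ from the game, and draw independent uniform signs $\omega_i,\omega'_j$. For $c=(s,t)\in\{\pm1\}^2$, set

$$Z_c=Z_{st}=\sum_{\omega_i=s,\ \omega'_j=t}X_{ij}^{uv}.$$

Draw also four independent uniform fourth roots of unity $\theta_c$. For the outcome $r=(u,v,\omega,\omega',\theta)$, of probability $\pi_r$, define

$$L_r=\sum_c\theta_cZ_c,\qquad q_r=\tfrac12\pi_rL_r.$$

We have

$$\sum_{s,t}st\,Z_{st}=\sum_{i,j}\omega_i\omega'_jX_{ij}^{uv},\tag{4.2}$$

so the $Z_c$ determine $X$. Consequently the form $\mathbb E|L_r|^2=\mathbb E\sum_c|Z_c|^2$ is positive definite on $\mathcal L$. Identify $\mathcal L$ with $\mathbb C^m$ through an orthonormal basis for this form. Then $\|X\|^2=\mathbb E\|L_r\|_F^2$.

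For $\|X\|=\|Y\|_F=1$ and unitary $H_r,K_r$,

$$\mathbb E\big(\|H_rL_r-Y\|_F^2+\|L_rK_r-Y\|_F^2\big)=4-4\operatorname{Re}\langle(\Delta X)_1,Y\rangle.\tag{4.3}$$

The maximum defining $\mu_N$ is attained at unitaries, the extreme points of the unit ball. Thus $\mu_N\le1$.

If the machine halts, take $X_{ij}^{uv}=P_i^uQ_j^v/\sqrt N$ and $Y=I/\sqrt N$. Every $\sqrt N L_r$ is then unitary, so (4.3) can be made zero. Hence $\mu_N=1$ for this $N$.

*The gap.* Suppose that $\mu_N\ge1-\epsilon$ for some $N$. We show that the machine halts. Choose $X,Y,H_r,K_r$ for which (4.3) is at most $4\epsilon$. Since

$$\|L_r^*L_r-Y^*Y\|_*\le\|H_rL_r-Y\|_F\,(\|L_r\|_F+1),$$

the Cauchy–Schwarz inequality gives $\mathbb E\|L_r^*L_r-Y^*Y\|_*\le4\sqrt\epsilon$. The same bound holds for $L_rL_r^*-YY^*$.

For $c\ne c'$,

$$Z_c^*Z_{c'}=\mathbb E_\theta\big[\theta_c\bar\theta_{c'}(L_r^*L_r-Y^*Y)\big],$$

and there is an analogous formula for $Z_cZ_{c'}^*$. Therefore

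$$\kappa:=\max_{c\ne c'}\max\{\|Z_c^*Z_{c'}\|_*,\|Z_cZ_{c'}^*\|_*\}\quad\text{satisfies}\quad\mathbb E\kappa\le8\sqrt\epsilon .$$

The matrices $F_s=Z_{s,+}+Z_{s,-}$ depend only on $(u,\omega)$, and the matrices $F'_t=Z_{+,t}+Z_{-,t}$ depend only on $(v,\omega')$. Apply Lemma 4.1 to the $F_s$ and to the adjoints of the $F_t'$. This gives Hermitian unitaries $C=C^{u,\omega}$ and $D=D^{v,\omega'}$ with

$$\sum_s\|(C-sI)F_s\|_F^2\le16\kappa,\qquad\sum_t\|F'_t(D-tI)\|_F^2\le16\kappa .$$

Expand each $F'_t$ in the second inequality. For each $t$, the cross terms total at most $8\kappa$ in absolute value, so

$$\sum_{s,t}\|Z_{st}(D-tI)\|_F^2\le32\kappa.$$

Now

$$C\Xi D-\sum_{s,t}st\,Z_{st}=\sum_s(C-sI)F_sD+\sum_{s,t}sZ_{st}(D-tI),$$

and the right-hand side has Frobenius norm at most $3\sqrt{32\kappa}$. By (4.2),

$$\mathbb E\Big\|C\Xi D-\sum_{i,j}\omega_i\omega'_jX_{ij}^{uv}\Big\|_F^2\le288\cdot8\sqrt\epsilon=\chi^2,\qquad\chi=0.048.\tag{4.4}$$

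Let $C_i^u=\mathbb E_\omega[\omega_iC^{u,\omega}]$ and $D_j^v=\mathbb E_{\omega'}[\omega'_jD^{v,\omega'}]$. These matrices are Hermitian. Bessel's inequality gives $\sum_i(C_i^u)^2\preceq I$, $\sum_j(D_j^v)^2\preceq I$, and

$$\mathbb E\sum_{i,j}\|C_i^u\Xi D_j^v-X_{ij}^{uv}\|_F^2\le\chi^2.$$

As $C$ and $D$ are unitary, (4.4) also gives $(\mathbb E\sum_{i,j}\|X_{ij}^{uv}\|_F^2)^{1/2}\ge\|\Xi\|_F-\chi$. Finally, $\Xi=\sum_cZ_c$ yields $\|\Xi\|_F^2\ge1-12\,\mathbb E\kappa>0.99$.

Form a strategy from $\Xi$, $(C_i^u)^2$, and $(D_j^v)^2$, adding the missing positive semidefinite remainder to one answer of each question. Since $X$ vanishes on rejected answers, this strategy is accepted with probability at least

$$\|\Xi\|_F^{-2}\;\mathbb E\sum_{(i,j)\text{ accepted}}\|C_i^u\Xi D_j^v\|_F^2\ \ge\ \Big(1-\frac{2\chi}{\|\Xi\|_F}\Big)^2>\frac12 .$$

By Theorem 4.1, the machine halts.

*Transfer to the MSE.* The coefficients of the $q_r$ are computable algebraic numbers. Replacing the forms by $q_r'$ changes every $\mu_N$ by at most $2\sum_r\|q_r-q'_r\|$. Choose rational forms for which this is at most $\epsilon/10$, and multiply them by $\lambda=\epsilon/10$. For the new forms, $\sup_N\mu_N\ge\lambda(1-\epsilon/10)$ if the machine halts, and $\sup_N\mu_N\le\lambda(1-9\epsilon/10)$ otherwise.

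Let $G$ have worst-case bias $s$. Symmetry of the uncertainty set gives $\|I-G\|\le s$ and $\|G\Delta\|\le s$. Hence $\mu_N\le s+s\mu_N$. Together with the choice $G=I$, this proves

$$\Big(\frac{\mu_N}{1+\mu_N}\Big)^2\le M_N\le\mu_N^2+m\sigma^2 .$$

Choose a rational $\sigma>0$ with $m\sigma^2\le\lambda^2\epsilon/5$. Then $M_\infty\ge\lambda^2(1-\epsilon/2)$ if the machine halts, and $M_\infty\le\lambda^2(1-3\epsilon/2)$ otherwise. The ratio of these thresholds exceeds $1+\epsilon$, so the proposed algorithm would decide halting. □

**Corollary 4.1.** *Suppose that an algorithm produces, for each input of Theorem 4.2, a sequence of rational upper bounds on $M_N$ valid for all $N$. Then for some input all these bounds are at least $(1+10^{-12})M_\infty$.*

*Proof.* Otherwise, search through the bounds $U$ and the sizes $N$ until $U<(1+10^{-12})M_N$ is verified. The search terminates because the computable numbers $M_N$ increase to $M_\infty$. Its output contradicts Theorem 4.2. □

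## 5. An image deblurring example

We now show that the assumption $\rho_0>0$ cannot simply be dropped from the computability statement of Theorem 3.1. Let $d=2$ and $m=n=1$. We use reflexive boundary conditions and no uncertainty.

**Theorem 5.1.** *There is an algorithm that maps a two-counter machine to a PSF $a(z,w)$ with finitely many nonnegative rational coefficients, summing to one, and with no zeros on $\mathbb T^2$. Put $J=\int|a|^{-2}$. Under reflexive boundary conditions, the following hold for every $\sigma>0$.*

1. *If the machine halts from empty counters, then $\|B_{\Omega_N}(a)^{-1}\|$ is bounded for large $N$, and $M_N$ tends to the circulant value $\sigma^2J/(1+\sigma^2J)$.*
2. *Otherwise, the least singular value of $B_{\Omega_N}(a)$ is $O(e^{-cN})$ for some $c>0$, and $M_N\to1$.*

This halting problem is undecidable [17]. Since $\sigma$ may be chosen to make $\sigma^2J$ arbitrarily small, no algorithm approximates $M_\infty$ on this class with a fixed additive error below $1/2$.

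### 5.1. Reduction of a corner to a half-line

If $f$ is even in each variable, convolution with $f$ preserves mirrored extensions. Hence

$$B_\Omega(af)=B_\Omega(a)B_\Omega(f).\tag{5.1}$$

Let $\mathcal A$ be the Banach algebra of series $\psi=\sum_{j\ge0}\psi_j(z)w^{-j}$ with $\psi_j(z)=\psi_j(1/z)$ and with finite sum $\|\psi\|_1$ of the absolute values of the coefficients. Write $\tilde\psi(z,w)=\psi(z,1/w)$.

For $H\in\{H_+,H_-\}$, put $V=B_H(1/z)$ and $V'=B_H(z)$. Direct calculation gives $\|V^j\|\le\sqrt{j+1}$ and

$$I-V'V=e_0(e_0-e_1)^T\ \text{ on }H_+,\qquad I-V'V=0\ \text{ on }H_-.\tag{5.2}$$

For $0<\theta<1$, define

$$g=1+\theta w/z,\qquad\Gamma_H(\psi)=\sum_{j\ge0}B_H(\psi_j)(-\theta V)^j.$$

**Lemma 5.1.** *Let $\psi$ be invertible in $\mathcal A$, with exponentially decaying coefficients, and let $Q=H\times H_+$. If $\Gamma_H(\psi)$ is invertible, then $B_Q(g/\psi)$ is bounded below. If $H=H_+$ and $\Gamma_H(\psi)$ has a nonzero exponentially decaying null vector, then so does $B_Q(g/\psi)$.*

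*Proof.* Regard an image on $Q$ as a sequence $x_l\in\ell^2(H)$, $l\ge-1$, subject to $x_{-1}=x_0$. On square-summable sequences indexed by $l\ge-1$, the operator

$$(\Psi v)_l=\sum_jB_H(\psi_j)v_{l+j}$$

is invertible, with inverse given by $1/\psi$. Put $v=\Psi^{-1}x$. The equation $B_Q(g/\psi)x=y$ becomes

$$v_l+\theta Vv_{l-1}=y_l,\qquad l\ge0.$$

Thus $v_l=(-\theta V)^{l+1}v_{-1}+r_l$, where $r_l=\sum_{k=0}^l(-\theta V)^{l-k}y_k$ and $\|r\|=O(\|y\|)$. The condition $x_{-1}=x_0$ reads

$$\Gamma_H(\psi)(I+\theta V)v_{-1}=(\Psi r)_0-(\Psi r)_{-1}.$$

Since $I+\theta V$ is invertible, invertibility of $\Gamma_H(\psi)$ implies $\|x\|=O(\|y\|)$.

If instead $\Gamma_{H_+}(\psi)c=0$, take $v_l=(-\theta V)^{l+1}(I+\theta V)^{-1}c$. Then $x=\Psi v$ is a nonzero null vector. On $H_+$ the operator $V$ is the backward shift, so exponential decay passes from $c$ to $v$ and then to $x$. □

### 5.2. Construction of the blur

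Put $\xi=z+1/z$, $u=1/(\theta w)$, and $q=1+\xi u+u^2$. For an even Laurent polynomial $f(z)$, (5.1) gives

$$\Gamma_H(qfw^{-j})=B_H(f)\big[I-(V+V')V+V^2\big](-\theta V)^j=B_H(f)(I-V'V)(-\theta V)^j.$$

By (5.2), this vanishes on $H_-$. On $H_+$ we obtain $\Gamma(q)=e_0(e_0-e_1)^T$ and, for $i\ge1$,

$$\Gamma\big(q(z^i+z^{-i})w^{-j}\big)=(-\theta)^j(e_i+e_{i-1})(e_j-e_{j+1})^T.\tag{5.3}$$

Thus individual matrix entries can be written into the corner.

We start from

$$\psi^0=1+q(4+\xi u)=5+5\xi u+(4+\xi^2)u^2+\xi u^3.$$

This polynomial has no zeros for $\xi\in[-2,2]$ and $|u|\le1$. Indeed, one Schur–Cohn step, which forms $5\psi^0(u)-\xi u^3\psi^0(1/u)$, reduces the claim to the quadratic

$$(25-\xi^2)+\xi(21-\xi^2)u+20u^2.$$

The quadratic has no zeros in the closed disk because $20<25-\xi^2$ and $|\xi|(21-\xi^2)\le34<45-\xi^2$.

By compactness, we may fix a rational $\theta<1$ such that $\psi^0\ne0$ for $|u|\le1/\theta$. By Wiener's lemma, $\psi^0$ is then invertible in $\mathcal A$. Fix a rational $c_0\in(0,1]$ with $c_0\|q\|_1\|1/\psi^0\|_1<1$. These constants do not depend on the machine.

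Let the machine be deterministic, with states $0,\dots,h-1$ and initial state $0$. Encode state $i$ and counters $c_1,c_2$ by $h2^{c_1}3^{c_2}+i$. Every integer $k\ge h$ has a unique representation

$$k=h(6t+r)+i,\qquad t\ge0,\quad1\le r\le6,\quad0\le i<h.$$

The pair $(r,i)$ determines the zero tests, the next state $i'$, and a multiplier $\lambda\in\{1,2,3,\frac12,\frac13\}$ with $\lambda r$ an integer. Define $f(k)=h\lambda(6t+r)+i'$, except that $f(k)=0$ if $i$ is a halting state. Also set $f(0)=h$. Then $f(k)\le3k+h$, and the machine halts exactly when $0$ is a periodic point of $f$.

Put $\omega_0=1$ and $\omega_k=(-1/2)^t$ for $k\ge h$. With $k$ ranging over the domain of $f$, define

$$Y=\sum_k\omega_k\big(z^{3f(k)+1}+z^{-3f(k)-1}\big)w^{-3k-1},\qquad\psi=\psi^0+\epsilon qY,\qquad\epsilon=\frac{c_0}{2+24h}.$$

Since $\|Y\|_1\le2+24h$, the series $\psi$ is invertible in $\mathcal A$.

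On each of the $6h$ classes $(r,i)$, we have $f(k)=pt+p'$ with integers $p,p'\ge0$. The class therefore contributes to $Y$ the two fractions

$$\frac{z^{\pm(3p'+1)}w^{-3(hr+i)-1}}{1+\frac12z^{\pm3p}w^{-18h}}.$$

Let $D$ be the product of all these denominators, and let $P=\psi D$. Both are Laurent polynomials with nonnegative rational coefficients, and both are invertible in $\mathcal A$. Up to normalization of its sum, the PSF is

$$a=gD\tilde P=(g/\psi)\,P\tilde P=(g\tilde\psi)\,D\tilde D.\tag{5.4}$$

It is finite and nonnegative, and has no zeros on $\mathbb T^2$. The factors $P\tilde P$ and $D\tilde D$ are even in each variable. By (5.1), they contribute invertible right factors on every orthant.

*Proof of Theorem 5.1.* We first examine the four corners.

On $H\times H_-$, the symbols $g$ and $\tilde\psi$ contain only nonnegative powers of $w$, so they never read across the boundary in the second coordinate. As $\tilde\psi$ is even in $z$, we have $B(g\tilde\psi)=B(g)B(\tilde\psi)$. The first factor is invertible by a Neumann series, and the second has inverse $B(1/\tilde\psi)$.

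On $H_-\times H_+$ we have $\Gamma_{H_-}(\psi)=I$, and Lemma 5.1 applies. By (5.4), $B_Q(a)$ is therefore bounded below on these three orthants.

For the remaining corner, define operators on $\ell^2(H_+)$ by

$$Oe_k=e_{3k+1}+e_{3k},\qquad Fe_k=e_{3k+1}-e_{3k+2},\qquad We_k=\omega_k(-\theta)^{3k+1}e_{f(k)},$$

with $We_k=0$ where $f$ is undefined. Note that $\epsilon\|W\|\le1/2$. By (5.3),

$$\Gamma_{H_+}(\psi)=E+OKF^T,\qquad E=I+4e_0(e_0-e_1)^T,\qquad K=\epsilon W-e_0e_0^T.$$

The operator $E$ is invertible, $F^TE=F^T$, and $F^TO=I$. Hence $\Gamma_{H_+}(\psi)$ is invertible exactly when $I+KF^TE^{-1}O=I+K$ is invertible.

Put $y=(I+\epsilon W)^{-1}e_0$. By the rank-one update formula, $I+K$ is invertible exactly when

$$y_0=\sum_{l\ge0}(-\epsilon)^l(W^l)_{00}\ne1 .$$

Suppose that the machine halts. The cycle through $0$ has a weight $\kappa$ in $-\epsilon W$ with $0<|\kappa|<1$, so $y_0=1/(1-\kappa)\ne1$. All four corner operators are thus bounded below by some $c>0$. For $B_N=B_{\Omega_N}(a)$, (2.1), (2.2), and Lemma 2.1 give

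$$c\|x\|\le\Big(\sum_j\|B_N\varphi_jx\|^2\Big)^{1/2}\le\|B_Nx\|+O(1/R)\|x\|.$$

Choosing $R$ large bounds $\|B_N^{-1}\|$ for all large $N$.

Let $C_N$ be the matrix of $a$ with periodic boundary conditions. Its inverse is uniformly bounded, and $B_N-C_N$ has bounded norm and rank $O(N)$. Hence $\|B_N^{-1}-C_N^{-1}\|_F=O(\sqrt N)$, and $N^{-2}\|B_N^{-1}\|_F^2\to J$. For a known invertible matrix, the shrinkage formula of [10], recalled in [3, (4.1)], gives

$$M_N=\frac{\tau_N}{1+\tau_N},\qquad\tau_N=\sigma^2N^{-2}\|B_N^{-1}\|_F^2.\tag{5.5}$$

This proves part 1.

Suppose that the machine does not halt. Then $y_0=1$ and $(I+K)y=0$. The identity $y=e_0-\epsilon Wy$ and the bound $f(k)\le3k+h$ show that $y$ decays exponentially. Thus $E^{-1}Oy$ is a nonzero exponentially decaying null vector of $\Gamma_{H_+}(\psi)$.

The coefficients of $1/(P\tilde P)$ decay exponentially as well. Lemma 5.1 and (5.4) therefore give a nonzero exponentially decaying null vector of $B_{H_+\times H_+}(a)$. Its restriction to $\Omega_N$ has an exponentially small residual. If $B_N$ is singular, then $M_N=1$; otherwise (5.5) applies. In either case part 2 follows. □

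The passage from $g/\psi$ to a finite PSF in (5.4) uses reflection. We leave open the corresponding question for finite scalar PSFs with zero boundary conditions.
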